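\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{exe}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\hg}{\widehat{g}}

\begin{document}
\title{The price of spatial adaptation in nonparametric active learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive active learners tune themselves to one smoothness parameter $\alpha$ and one noise parameter $\beta$, valid on the whole instance space. We ask whether they can adapt to parameters that vary from place to place. The space is divided into a fixed number $K$ of hidden strata, each with its own pair satisfying $\alpha_k\beta_k\le d$. We work in $\R^d$, with a pool of polynomial size and a mild condition on the marginal that allows Gaussians, and we ignore logarithmic factors. If the strata are revealed, the minimax label complexity is that of the hardest one, say $\epsilon^{-\lambda}$. We prove that hiding them costs nothing when $1+\lambda$ is at least the $K$-step Fibonacci constant. For every smaller $\lambda$ there are parameters for which every learner loses a power of $1/\epsilon$. With two strata, the critical rate is $n^{-\varphi}$, where $\varphi$ is the golden ratio. Under an additional condition linking consecutive strata, we determine the minimax exponent exactly and show that its supremum for a given $\lambda$ is $\max\{\lambda,\,1-(1+\lambda)^{-K}\}$.
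\end{abstract}

\section{Introduction}

An active learner receives a pool of unlabeled points and chooses which labels to pay for. In nonparametric classification, it saves labels by leaving a region as soon as the smoothness of the regression function guarantees that the best label is constant there. With smoothness $\alpha\le1$, Tsybakov noise parameter $\beta$ and dimension $d\ge\alpha\beta$, the number of labels needed for excess risk $\epsilon$ is, up to logarithmic factors,
\begin{equation}\label{eq:global}
(1/\epsilon)^{\frac{2\alpha+d-\alpha\beta}{\alpha(\beta+1)}}.
\end{equation}
Ndjia Njike and Siebert \cite{NS21} give this bound for a learner that knows neither $\alpha$ nor $\beta$, under a local smoothness condition which is expressed through the marginal distribution and allows Gaussian marginals.

Their condition is local, but its parameters are global. Suppose that the regression function is smooth and stays near $1/2$ in one region, while in another it is rough and moves away from $1/2$ quickly. Then \eqref{eq:global} must be used with the worse $\alpha$ and the worse $\beta$, a combination that occurs in neither region. One would like to pay only for the harder region, without being told where the regions are. We determine for which rates this improvement is always possible, and we prove lower bounds for the other rates.

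Section~\ref{sec:existing} recalls what is known about adaptation in active learning, and Section~\ref{sec:related} presents the closest work and our contributions. The model is set up in Sections~\ref{sec:setting} and~\ref{sec:assumptions}. Section~\ref{sec:algo} describes a learner called LOCALS. The upper and lower bounds are stated in Section~\ref{sec:bounds}, and Section~\ref{sec:conclusion} concludes. The appendices contain the proofs.

\section{Existing work on adaptation in active learning}\label{sec:existing}

Castro and Nowak \cite{CN08} found minimax rates for smooth decision boundaries with known parameters. Hanneke \cite{H11} obtained adaptation to the noise parameter for classes of hypotheses with bounded complexity.

For H\"older regression functions and nearly uniform marginals, Minsker \cite{M12} proved the lower bound \eqref{eq:global} and matched it adaptively under an extra condition on the regression function. Locatelli \textit{et al.} \cite{LCK17} removed that condition. They run a non-adaptive learner for increasing guesses of $\alpha$ and never overwrite a label. The learners of \cite{H17,NS20,NS21} infer the label of a point from the labels of its neighbors and return a 1-NN classifier. In each of these works, the rate is expressed through a single pair $(\alpha,\beta)$.

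\section{Related work and new contributions}\label{sec:related}

The smoothness condition that we use is due to Chaudhuri and Dasgupta \cite{CD14}. In passive learning, spatial adaptation is classical \cite{LMS97}. For classification, the nearest neighbor rule of Balsubramani \textit{et al.} \cite{BDFM19} has a guarantee at each point that depends only on the distribution near that point. Spatial adaptation therefore costs it only logarithmic factors. Active learning is different, because all regions compete for one budget. Dasgupta and Freund \cite{DF23} give distribution-dependent upper bounds for a local active learner. We are not aware of earlier minimax results for active classification with hidden strata.

Two earlier ideas enter our proofs. Kpotufe \textit{et al.} \cite{KYZ22} showed that active learning loses its advantage when informative cells can be hidden in a large set where the two labels are tied. Our lower bounds also hide cells. Ties have probability zero here, however, and each hidden cell destroys smoothness in a much larger neighborhood, which limits how many can be hidden. Second, the cluster-based learners of \cite{DH08,UWB13} test a cell by sampling in it, and split it if the answers disagree. We use such a test to find out where smoothness fails.

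\subsection{Contributions of this paper}

We consider $K$ hidden strata with parameters $(\alpha_k,\beta_k)$, under the assumptions of Section~\ref{sec:assumptions}. Let $\lambda$ be the largest of the $K$ exponents in \eqref{eq:global}. It is the minimax exponent when the strata are revealed (Proposition~\ref{prop:known}). Our upper bounds hold up to logarithmic factors and use a pool of polynomial size.

First, we give a learner that knows $K$, but not the strata, their parameters or the marginal, and uses $\epsilon^{-\Lambda}$ labels for an explicit exponent $\Lambda$ (Theorem~\ref{th:upper}). Second, under a condition \eqref{eq:C} on consecutive strata, we prove a matching lower bound (Theorem~\ref{th:lower}). Third, we show that $\Lambda=\lambda$ whenever $1+\lambda$ is at least the $K$-step Fibonacci constant, and that this threshold is sharp (Theorem~\ref{th:price}). Finally, an example shows that the upper bound does not extend to general metric spaces (Proposition~\ref{prop:metric}).

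\section{Setting and definitions}\label{sec:setting}

\subsection{Active learning setting}

Let $P$ be a distribution on $\R^d\times\{0,1\}$ with marginal $\mu$ and regression function $\eta(x)=P(Y=1\mid X=x)$. Put $g=\eta-\frac12$. The Bayes classifier is $f^*=\mathbf 1_{g\ge0}$, and the excess risk of a classifier $f$ is
$$\Ex(f)=2\int_{\{f\ne f^*\}}|g|\,d\mu .$$
The pool consists of $w$ independent draws from $P$ whose labels are hidden. A learner, possibly randomized, sees the $w$ instances, requests at most $n$ labels sequentially and returns a classifier $\widehat f_{n,w}$. We write $\rho$ for the Euclidean metric and $B(x,r)$ for the open ball.

\subsection{Definitions}

\begin{defi}[Parameter list]
A parameter list consists of $K$ pairs $(\alpha_k,\beta_k)$ with
$$1\ge\alpha_1\ge\dots\ge\alpha_K>0,\qquad 0<\beta_1\le\dots\le\beta_K,\qquad \alpha_k\beta_k\le d .$$
We put $b_k=d/\alpha_k$. The list is \emph{linked} if moreover
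\begin{equation}\label{eq:C}
\alpha_j\beta_{j+1}\le d\qquad\text{for }1\le j<K. \tag{C}
\end{equation}
\end{defi}

\begin{defi}[Exponents]
Let $m_{kk}=b_k-\beta_k$ and, for $i<k$, let $m_{ik}=\min_{i\le j<k}(b_j-\beta_{j+1})$. Define
\begin{equation}\label{eq:exponents}
\lambda_{ik}=\frac{2+b_k-\beta_i}{1+b_k-m_{ik}},\qquad
\lambda=\max_k\lambda_{kk},\qquad
\Lambda=\max_{i\le k}\lambda_{ik}.
\end{equation}
Thus $\lambda_{kk}$ is the exponent in \eqref{eq:global} for the pair $(\alpha_k,\beta_k)$.
\end{defi}

\begin{defi}[Fibonacci constants]
The $K$-step Fibonacci constant $\varphi_K$ is the positive root of $x^{-1}+\dots+x^{-K}=1$. We have $\varphi_1=1$, $\varphi_2=1.618\ldots$, $\varphi_3=1.839\ldots$, and $\varphi_K$ increases to $2$.
\end{defi}

\section{Assumptions}\label{sec:assumptions}

Fix a parameter list and constants $L,C,H\ge1$. The class $\Pc$ consists of the distributions for which $\operatorname{supp}\mu$ has a partition into measurable, possibly empty \emph{strata} $\X_1,\dots,\X_K$ such that the following three assumptions hold. Nothing is assumed about the shape of the strata.

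\subsection{First assumption}
\textbf{Assumption 1} (local smoothness). For all $k$, all $x\in\X_k$ and all $x'\in\operatorname{supp}\mu$,
$$|g(x)-g(x')|\le L\,\mu\big(B(x,\rho(x,x'))\big)^{\alpha_k/d}.$$
This is the condition of \cite{CD14,NS21}, with an exponent that depends on the center $x$.

\subsection{Second assumption}
\textbf{Assumption 2} (Tsybakov noise). For all $k$ and $t>0$,
$$\mu\big(\X_k\cap\{|g|\le t\}\big)\le Ct^{\beta_k}.$$
The ordering of the parameter list loses no generality. Indeed, if $\alpha_l\ge\alpha_k$ and $\beta_l\ge\beta_k$, then $\X_l$ can be merged into $\X_k$ at the cost of doubling $C$.

\subsection{Third assumption}
\textbf{Assumption 3.} $\E\|X\|\le H$, and $\mu(B(x,r))\le Hr$ for all $x$ and $r$.

\medskip
This only serves to bound the number of length scales in the pool. It holds, for some $H$, for every bounded density with a finite mean, and also for the uniform distribution on a compact smooth submanifold of positive dimension. No lower bound on the density is required.

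\begin{exe}
Let $\mu$ be uniform on $[0,1]^2$ and let
$$g(x)=\tfrac12\big(x_1-\tfrac14\big)\operatorname{sign}\big(x_1-\tfrac34\big)\big|x_1-\tfrac34\big|^{1/2}.$$
The left and right halves of the square are strata with parameters $(1,1)$ and $(\frac12,2)$. The best global pair is $(\frac12,1)$, for which the exponent in \eqref{eq:global} is $5/2$. In contrast, $\Lambda=\lambda=3/2$.
\end{exe}

The symbols $\lesssim$ and $\asymp$ hide constants depending only on $d$, the parameter list and $L,C,H$. The symbol $\tilde O$ also hides a power of $\log(1/\epsilon)$ with the same dependence. Throughout, $\epsilon$ is assumed small enough.

\section{The LOCALS algorithm}\label{sec:algo}

We describe the algorithm for a known parameter list. This knowledge is removed in Appendix~\ref{app:adapt}.

\subsection{Overall description}

LOCALS maintains an estimate $\hg$ of $g$ on the pool. It works in \emph{stages}, each of which improves the estimate where $|\hg|$ is still small. A stage consists of at most $K$ \emph{steps}. In a step, the learner guesses that the remaining region has smoothness $\alpha_j$, cuts it into cells of the corresponding mass, and checks each cell at a few random points.

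If the check fails, then, apart from the effect of earlier errors, a whole neighborhood of the cell belongs to the rougher strata $\X_{j+1},\dots,\X_K$. By Assumption 2, little mass is then passed to the next step. Checking has a cost of its own, so the learner sometimes skips a value of $j$.

\subsection{Notations}

Let $\ell=\lceil\log_2(1/\epsilon)\rceil$. Let $V$ be the set of the first $w_0=\lceil\epsilon^{-b_K-3}\rceil$ instances, and let $\nu$ be the uniform probability on $V$. Dyadic cubes are those obtained by repeatedly bisecting $Q_0=[-2w_0^2,2w_0^2)^d$. For a cube $Q$, we denote by $aQ$ the concentric cube whose side is $a$ times as long. Fix a power of two $\Gamma\ge4\sqrt d+3$.

A stage has a scale $\Delta$. It uses the quantities
$$k=\max\{l:\Delta^{1+\beta_l}\ge\epsilon\},\qquad \tau=\frac\epsilon\Delta,\qquad \zeta=\frac{\Delta}{5\ell^2},\qquad p_j=\frac15\Big(\frac\zeta\ell\Big)^{b_j},$$
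the sample sizes $s_j=\lceil\Delta^{\beta_{j+1}}/\tau\rceil$ for $j<k$ and $s_k=1$, and the sets
$$U_j=\big\{x\in V:\ |\hg(x)|\le(2+3(K-j))\Delta\big\},\qquad 0\le j\le K .$$
The sets $U_0\supset\dots\supset U_K$ are computed at the start of the stage and stay fixed during it. We use the convention $\Delta^{\beta_{K+1}}=0$. Then $s_j$ is nonincreasing in $j$, and
\begin{equation}\label{eq:tau}
\Delta^{\beta_{j+1}}/s_j\le\tau\le\Delta^{\beta_j}\qquad\text{for }j\le k .
\end{equation}

\subsection{LOCALS algorithm}

\begin{enumerate}
\item Set $\hg=0$ on $V$ and $\Delta=1/2$.
\item While $\Delta^{1+\beta_1}\ge\epsilon$, perform a stage:
\begin{enumerate}
\item Compute the quantities above. Set $\F=\{Q_0\}$ and $i=1$.
\item While $i\le k$, perform a step:
\begin{itemize}
\item choose $j\in\{i,\dots,k\}$ minimizing $s_j\Delta^{-b_j}$;
\item apply \texttt{Check}$(Q,j)$ to each cell $Q$ of \texttt{Split}$(\F,i,j)$ that meets $U_K$;
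\item replace $\F$ by the family of rejected cells, and $i$ by $j+1$.
\end{itemize}
\item Replace $\Delta$ by $\Delta/\ell^2$.
\end{enumerate}
\item Return the 1-NN classifier built on $V$ with the labels $\mathbf 1_{\hg\ge0}$.
\end{enumerate}

\subsection{Main subroutines}

\paragraph{\texttt{Vote}$(x)$.} Request the labels of the $\lceil\ell^2\zeta^{-2}\rceil$ points of $V$ nearest to $x$. Return their mean minus $1/2$.

\paragraph{\texttt{Split}$(\F,i,j)$.} For each $Q'\in\F$, return the maximal dyadic cubes $Q\subset Q'$ such that
$$\operatorname{side}(Q)\le\operatorname{side}(Q')/\Gamma\qquad\text{and}\qquad\nu(\Gamma Q\cap U_{i-1})\le p_j .$$
These cubes are the \emph{cells} of the step.

\paragraph{\texttt{Check}$(Q,j)$.} Draw $s_j+1$ points independently and uniformly from $Q\cap U_K$, and call \texttt{Vote} at each. If all the answers are within $4\zeta$ of the first one, \emph{accept} $Q$ and set $\hg$ equal to the first answer on $Q\cap U_K$. Otherwise \emph{reject} $Q$.

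\section{Bounds on the excess risk}\label{sec:bounds}

We state the bounds as label complexities. An exponent $\Lambda$ corresponds to the rate $n^{-1/\Lambda}$.

\subsection{Upper bound}

\begin{theorem}\label{th:upper}
There is a learner whose only inputs are $\epsilon$, $n$, $K$ and the pool, with the following property. Fix a parameter list of length $K$, constants $L,C,H$ and $\delta\in(0,1)$, and let $\epsilon$ be small enough. \textbf{If}
$$n\ge\epsilon^{-\Lambda}\log^{c}(1/\epsilon)\qquad\text{and}\qquad w\ge\epsilon^{-d/\alpha_K-4},$$
where $c$ does not depend on $\epsilon$, \textbf{then} for every $P\in\Pc$ we have $\Ex(\widehat f_{n,w})\le\epsilon$ with probability at least $1-\delta$.
\end{theorem}

The bound \eqref{eq:global} applies to $\Pc$ with the pair $(\alpha_K,\beta_1)$, and gives the exponent $(2+b_K-\beta_1)/(1+\beta_1)$. Since $1+b_k-m_{ik}\ge1+\beta_k$, our exponent is strictly smaller whenever $K\ge2$ and the list is strictly ordered. The natural benchmark is the following.

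\begin{prop}\label{prop:known}
Suppose that the learner is told the parameter list and the stratum of each pool point. Then the guarantee of Theorem~\ref{th:upper} can be achieved with $\lambda$ in place of $\Lambda$.
\end{prop}

\subsection{Minimax lower bounds}

\begin{theorem}\label{th:lower}
Fix a parameter list and $L\ge1$, and let $C,H$ be large enough. Let $i\le k$ satisfy $m_{ik}\ge0$. There is $c>0$ such that, for every small $\epsilon$, every pool size and every learner with $n\le c\,\epsilon^{-\lambda_{ik}}$, some $P\in\Pc$ gives $\Ex(\widehat f_{n,w})>\epsilon$ with probability at least $0.9$.

This holds even if the learner knows the parameters and the marginal. The marginal is uniform on a subset of $[0,1]^d$ and satisfies $\mu(B(x,r))\asymp r^d$ for $x\in\operatorname{supp}\mu$ and $r\le\sqrt d$.
\end{theorem}

The case $i=k$ uses a single stratum and recovers the known bound \eqref{eq:global}, so Proposition~\ref{prop:known} is sharp. The new cases are those with $i<k$. For a linked list, all the $m_{ik}$ are nonnegative. Hence \emph{for every linked list, the minimax label complexity is $\epsilon^{-\Lambda}$ up to logarithmic factors}. By the last sentence of the theorem, the lower bound also holds in the classical setting of pointwise H\"older smoothness and strong density.

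\subsection{The price of spatial adaptation}

\begin{theorem}\label{th:price}
Fix $d$ and $K$.
\begin{enumerate}
\item[(a)] For every parameter list with $1+\lambda\ge\varphi_K$, we have $\Lambda=\lambda$.
\item[(b)] For every linked list, $\Lambda\le\max\{\lambda,\ 1-(1+\lambda)^{-K}\}$.
\item[(c)] For every $\lambda>0$, the bound in (b) is the supremum of $\Lambda$ over the linked lists with $\lambda_{11}=\dots=\lambda_{KK}=\lambda$. It exceeds $\lambda$ if and only if $1+\lambda<\varphi_K$.
\end{enumerate}
\end{theorem}

Since $1/(\varphi_2-1)=\varphi_2$, adaptation to two strata is free at all rates up to $n^{-\varphi_2}$, and it can fail at every faster rate. For instance, take $d=15$ and the pairs $(1,11)$ and $(\frac57,15)$. The rate is $n^{-2}$ if the strata are revealed and $n^{-11/6}$ if they are hidden.

Rates no faster than $1/n$ are preserved for every $K$. Any faster rate can be brought arbitrarily close to $1/n$ by taking enough strata. Also, for fixed $K$ and small $\lambda$ we have $1-(1+\lambda)^{-K}\sim K\lambda$. In that regime, the label complexities of the strata can nearly multiply, whereas they add when the strata are revealed.

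Assumptions 1 and 2 make sense in any metric space, with the exponent $1/b_k$ in Assumption 1. The positive results nevertheless depend on the geometry.

\begin{prop}\label{prop:metric}
Fix a parameter list, an index $k$ and $L\ge1$, and let $C$ be large enough. There is $c>0$ such that, for every small $\epsilon$, the following holds on some finite metric space with a known marginal. For every learner with
$$n\le c\,\epsilon^{-(2+b_k-\beta_1)/(1+\beta_k)},$$
some distribution satisfying Assumptions 1 and 2 gives excess risk above $\epsilon$ with probability at least $0.9$.
\end{prop}

If $\lambda_{KK}=\lambda$ and $\beta_K>\beta_1$, then for $k=K$ this exponent exceeds $\lambda$, however large $\lambda$ is.

\section{Conclusion}\label{sec:conclusion}

In $\R^d$, the adaptive guarantee of \cite{NS21} can be made to hold stratum by stratum, up to logarithmic factors, for all parameter lists with $1+\lambda\ge\varphi_K$. No learner can lower this threshold. Some questions remain open. For lists that are below the threshold and not linked, our bounds need not match. We have not optimized the logarithmic factors, nor the pool size, which is larger than in \cite{NS21}. It would also be interesting to let $K$ grow as $\epsilon$ decreases.

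\appendix

\section{Proofs of the upper bounds}

\subsection{Properties of the pool}

We use the relative deviation inequalities of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL05} in the following form. For a class of sets of finite VC dimension, there is a constant $c$ such that, with probability at least $1-1/w_0$, every set $A$ of the class satisfies
$$\mu(A)\le2\nu(A)+p_0\quad\text{and}\quad\nu(A)\le2\mu(A)+p_0,\qquad\text{where }p_0=\frac{c\log w_0}{w_0}.$$
Here $p_0=\tilde O(\epsilon^{b_K+3})$. At every stage $\zeta\ge\epsilon/(5\ell^2)$, and hence $1/w_0\le p_0\le p_j$ for $1\le j\le K$.

\begin{lemma}\label{lem:pool}
With probability tending to one as $\epsilon\to0$, uniformly over $\Pc$:
\begin{enumerate}
\item[(P1)] $\mu(B)\le2\nu(B)+p_0$ for every open ball $B$;
\item[(P2)] $\nu(\X_l\cap\{|g|\le t\})\lesssim t^{\beta_l}$ for all $l$ and all $t\ge\epsilon/\ell^2$;
\item[(P3)] the $w_0$ instances lie in $Q_0$, at mutual distances at least $w_0^{-3}$;
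\item[(P4)] $|\texttt{\upshape Vote}(x)-g(x)|\le\zeta$ for every $x\in V$ and every stage.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply the inequalities above to the balls and to the $K$ nested families $\X_l\cap\{|g|\le t\}$. This gives (P1). It also gives (P2), because $t^{\beta_l}\ge(\epsilon/\ell^2)^{b_K}\ge p_0$. By Assumption 3 and a union bound, (P3) fails with probability at most $2H/w_0$.

If $y$ is one of the neighbors used by \texttt{Vote}$(x)$, then (P1) gives $\mu(B(x,\rho(x,y)))=\tilde O(\epsilon^{b_K+1})$. Hence $|g(y)-g(x)|=\tilde O(\epsilon^{1+1/b_K})\le\zeta/2$. Given $V$, Hoeffding's inequality shows that a vote differs from its mean by more than $\zeta/2$ with probability at most $2e^{-\ell^2/2}$. A union bound over the $w_0$ points and the at most $\ell$ stages gives (P4).
\end{proof}

Until Appendix~\ref{app:adapt}, we fix a labeled pool satisfying (P1)--(P4). Expectations refer to the random draws in \texttt{Check}.

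If $\nu(\Gamma Q)>p_j$, then $\Gamma Q$ contains two points of $V$, so $\operatorname{side}(Q)\gtrsim w_0^{-3}$. Thus the cells of a step partition the cubes of $\F$. Since a stage has at most $K$ steps, all cells have side $\gtrsim w_0^{-3}$, and only $O(\ell)$ side lengths occur. For each side length, the cubes $\Gamma Q$ have bounded overlap. Therefore, for every $A\subset V$,
\begin{equation}\label{eq:overlap}
\sum_Q\nu(\Gamma Q\cap A)\lesssim\ell\,\nu(A),
\end{equation}
where the sum runs over the cells of a step, or over their distinct dyadic parents.

\subsection{Analysis of a stage}

We keep track of a set $E\subset V$ of \emph{lost} points, unknown to the learner. It is empty at first and stays fixed during a stage. At the end of the stage it is replaced by
$$E'=E\cup\{x\in U_K:\ |\hg(x)-g(x)|>\Delta/\ell^2\}.$$
At the start of each stage, and on leaving the main loop, every $x\in V\setminus E$ satisfies
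\begin{equation}\label{eq:inv}
|\hg(x)-g(x)|\le\Delta,\quad\text{or}\quad \hg(x)g(x)>0\ \text{ and }\ \min(|\hg(x)|,|g(x)|)\ge\ell^2\Delta .
\end{equation}
This is clear initially. Suppose that it holds at scale $\Delta$. The points of $U_K\setminus E'$ satisfy the first alternative at the next scale, by definition of $E'$. A point outside $U_K\cup E$ keeps its estimate. By \eqref{eq:inv} it has $|\hg|>2\Delta$, $|g|>\Delta$ and $\hg g>0$, so it satisfies the second alternative at the next scale.

Since $\ell^2>3K+4$, property \eqref{eq:inv} has the following consequence. For $1\le j\le K$ and $x\in U_j\setminus E$,
\begin{equation}\label{eq:nest}
\{y\in V:\ |g(y)-g(x)|\le\Delta\}\subset U_{j-1}\cup E .
\end{equation}
Indeed, both $x$ and any such $y\notin E$ satisfy the first alternative, so their estimates differ by at most $3\Delta$. Similarly, $|g|\le(3K+3)\Delta$ on $U_0\setminus E$. By (P2), for $0\le j\le K$,
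\begin{equation}\label{eq:mass}
\nu\Big((U_0\setminus E)\cap\bigcup_{l>j}\X_l\Big)\lesssim\Delta^{\beta_{j+1}} .
\end{equation}

Consider a step with indices $(i,j)$. Call a cell $Q$ \emph{flat} if the values of $g$ on $Q\cap V$ differ by at most $2\zeta$. Call it \emph{spoiled} if $\nu(\Gamma Q\cap E)>p_j$. By (P4), a flat cell is never rejected, and the estimate it receives has error at most $3\zeta$.

\begin{lemma}\label{lem:flat}
If a cell $Q$ is neither flat nor spoiled, then $(3Q\cap U_j)\setminus E\subset\bigcup_{l>j}\X_l$. Moreover, the set $G=U_j\cap\bigcup_{Q\text{ not flat}}3Q$ satisfies
$$\nu(G)\lesssim\Delta^{\beta_{j+1}}+\ell\,\nu(E).$$
\end{lemma}

\begin{proof}
Let $Q$ be an unspoiled cell of side $r$. Suppose that some $x\in(3Q\cap U_j)\setminus E$ lies in $\X_l$ with $l\le j$. We show that $Q$ is flat. Put
$$\mathcal N=\{y\in V:\ \nu(B(x,\rho(x,y)))\le2p_j\}.$$
This is the trace on $V$ of a closed ball centered at $x$. We have $\nu(\mathcal N)>2p_j$: either $\mathcal N=V$, or this follows by considering the point of $V\setminus\mathcal N$ nearest to $x$. By (P1) and Assumption 1,
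$$|g(y)-g(x)|\le L(5p_j)^{1/b_j}\le\zeta\qquad\text{for }y\in\mathcal N .$$
So $\mathcal N\subset U_{i-1}\cup E$ by \eqref{eq:nest}. But $\nu(\Gamma Q\cap(U_{i-1}\cup E))\le2p_j$. Hence $\mathcal N$ contains a point outside $\Gamma Q$, whose distance to $x$ is at least $(\Gamma-3)r/2\ge2\sqrt d\,r$. Every point of $Q$ is within $2\sqrt d\,r$ of $x$. Thus $Q\cap V\subset\mathcal N$, and $Q$ is flat.

By \eqref{eq:mass}, the unspoiled cells contribute $\lesssim\Delta^{\beta_{j+1}}+\nu(E)$ to $\nu(G)$. A spoiled cell satisfies
\begin{equation}\label{eq:spoiled}
\nu(3Q\cap U_j)\le p_j<\nu(\Gamma Q\cap E).
\end{equation}
By \eqref{eq:overlap}, the spoiled cells contribute $\lesssim\ell\,\nu(E)$.
\end{proof}

\begin{lemma}\label{lem:lost}
At every stage, $\E\nu(E)\le\tau/\ell$ and $\E\nu(E')\lesssim\tau$.
\end{lemma}

\begin{proof}
Each point of $U_K$ lies either in exactly one accepted cell or in a cell rejected at the last step. Since $\Delta/\ell^2=5\zeta$, no point is newly lost in a flat cell.

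Let $Q$ be a checked cell that is not flat. Given the first vote, let $\pi$ be the fraction of $Q\cap U_K$ on which $g$ differs from this vote by more than $5\zeta$. By (P4), drawing any such point causes rejection. So the expected fraction of $Q\cap U_K$ that is lost through acceptance of $Q$ is at most $\pi(1-\pi)^{s_j}\le1/s_j$.

The expected mass lost through acceptance in a step is therefore at most $\nu(G)/s_j$. The last step has $j=k$ and $s_k=1$, and the points of $U_K$ in the cells it rejects have mass at most $\nu(G)$. Lemma~\ref{lem:flat} and \eqref{eq:tau} now give
$$\E\nu(E')\le c\,\big(\tau+\ell\,\E\nu(E)\big),$$
with $c$ independent of the stage. If $\E\nu(E)\le\tau/\ell$, then $\E\nu(E')\le2c\tau\le\ell\tau$. The next value of $\tau$ is $\ell^2\tau$, so the lemma follows by induction.
\end{proof}

\begin{lemma}\label{lem:labels}
The expected number of label requests is $\tilde O(\epsilon^{-\Lambda})$.
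\end{lemma}

\begin{proof}
Consider a step $(i,j)$ with input $\F$, and put $A=U_{i-1}\cap\bigcup_{Q'\in\F}3Q'$. We have $\nu(A)\lesssim\Delta^{\beta_i}+\ell\,\nu(E)$. This follows from \eqref{eq:mass} at the first step, and from Lemma~\ref{lem:flat} applied to the preceding step otherwise. By Lemma~\ref{lem:lost} and \eqref{eq:tau}, $\E\nu(A)\lesssim\Delta^{\beta_i}$.

At most $\Gamma^d|\F|$ cells have the largest side allowed by \texttt{Split}. The dyadic parent $\widehat Q$ of any other cell in $Q'\in\F$ satisfies $\Gamma\widehat Q\subset3Q'$. By maximality of the cell, $\nu(\Gamma\widehat Q\cap A)>p_j$. By \eqref{eq:overlap}, the number of cells is therefore $\lesssim|\F|+\ell\,\nu(A)/p_j$.

Each cell costs $\tilde O(s_j\Delta^{-2})$ labels. The family $\F$ is $\{Q_0\}$ or consists of cells of the preceding step, the numbers $s_j$ are nonincreasing, and there are at most $K$ steps. So the expected cost of the stage is
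$$\tilde O\Big(\max_{i\le k}T_i\Big),\qquad\text{where }T_i=\Delta^{\beta_i-2}\min_{i\le j\le k}s_j\Delta^{-b_j}.$$
Write $\epsilon=\Delta^z$, so that $z\ge1+\beta_k$. Then $T_k=\Delta^{\beta_k-2-b_k}\le\epsilon^{-\lambda_{kk}}$. For $j<k$ we have $s_j\le2\Delta^{\beta_{j+1}+1-z}$. Hence, for $i<k$, $T_i\le2\epsilon^{-e(z)}$ with
$$e(z)=\frac{2-\beta_i+\min(b_k,\ z-1+m_{ik})}{z}.$$
Let $z^*=1+b_k-m_{ik}$. If $z\ge z^*$, then $e(z)\le e(z^*)=\lambda_{ik}$. On $[1+\beta_i,z^*]$ the function $e$ is monotone, and
$$e(1+\beta_i)=\frac{2+m_{ik}}{1+\beta_i}\le\lambda_{ii},$$
because $m_{ik}\le b_i-\beta_i$. In both cases $e(z)\le\Lambda$. There are at most $\ell$ stages, which completes the proof.
\end{proof}

\begin{lemma}\label{lem:risk}
The expected excess risk of the output is $\lesssim\ell^2\epsilon$.
\end{lemma}

\begin{proof}
Let $W\subset V$ be the set of points whose final label differs from $f^*$. A point first lost at scale $\Delta$ has $|g|\le3\Delta$. By Lemma~\ref{lem:lost}, each stage therefore contributes $\lesssim\Delta\tau=\epsilon$ to $\E\int_W|g|\,d\nu$. By \eqref{eq:inv}, a point of $W$ that is never lost has $|g|\le\Delta$ for the final value of $\Delta$. This value satisfies $\Delta^{1+\beta_1}<\epsilon$ and $\Delta\ge\epsilon/\ell^2$, so by (P2) these points contribute $\lesssim\epsilon$. Thus $\E\int_W|g|\,d\nu\lesssim\ell\epsilon$.

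It remains to pass from $\nu$ to $\mu$. If $v$ is a nearest neighbor of $x$ in $V$, then $B(x,\rho(x,v))$ misses $V$, so it has mass at most $p_0$ by (P1). For $x\in\operatorname{supp}\mu$, this gives $|g(x)-g(v)|\le Lp_0^{1/b_K}\le\epsilon$.

Next we use the cone argument of Stone \cite{S77}. Cover $\R^d\setminus\{v\}$ by $O(1)$ cones with apex $v$ and angular diameter less than $\pi/3$. If $x$ lies in such a cone, the part of the cone within distance $\rho(x,v)$ of $v$ is contained in $B(x,\rho(x,v))$. Letting $x$ range over the Voronoi cell of $v$ shows that this cell has mass $\lesssim p_0\lesssim\ell/w_0$. Finally, the excess loss of a given label at $x$ is a $2$-Lipschitz function of $g(x)$. So the excess risk is $\lesssim\epsilon+\ell\int_W|g|\,d\nu$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:known}}

Modify LOCALS in two ways. Always take $j=i$. Accept a cell $Q$ if at least half of the points of $3Q\cap U_j$ lie in $\X_1\cup\dots\cup\X_j$, and estimate $g$ on $Q\cap U_K$ by a single vote taken there. Reject the other cells.

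By \eqref{eq:overlap} and \eqref{eq:mass}, the sum of $\nu(3Q\cap U_j)$ over the rejected cells is $\lesssim\ell(\Delta^{\beta_{j+1}}+\nu(E))$. By Lemma~\ref{lem:flat}, an accepted cell that is not flat either is spoiled or has at least half of $3Q\cap U_j$ in $E$. By \eqref{eq:spoiled} and \eqref{eq:overlap}, the same sum over these cells is $\lesssim\ell\,\nu(E)$. Hence $\nu(E')\lesssim\ell(\tau+\nu(E))$. By induction, $\nu(E)\le\tau$ and $\nu(E')\lesssim\ell\tau$.

The count in Lemma~\ref{lem:labels} now gives $\tilde O(\max_{i\le k}\Delta^{\beta_i-b_i-2})=\tilde O(\epsilon^{-\lambda})$ labels per stage. The proof of Lemma~\ref{lem:risk} gives excess risk $\lesssim\ell^3\epsilon$. It suffices to run this procedure with $\epsilon/\ell^4$ in place of $\epsilon$. \qed

\subsection{Proof of Theorem~\ref{th:upper}}\label{app:adapt}

\emph{Candidates.} Consider all parameter lists whose entries $b_l$ and $\beta_l$ lie in $\{1/\ell,2/\ell,\dots,\ell\}$. Their number is $J\le\ell^{4K}$. For each of them, run LOCALS on the first half of the pool with accuracy $\epsilon/\ell^4$. A run is stopped, and returns a constant classifier, if it lacks pool points, if (P3) fails, or if it would exceed $n/(2J)$ requests.

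Round each true $b_l$ up and each true $\beta_l$ down to the grid. Then $P$ satisfies the assumptions for the rounded list, and $\Lambda$ changes by $O(1/\ell)$, which changes $\epsilon^{-\Lambda}$ by a bounded factor. The constants in the preceding lemmas are locally uniform in the parameters. Lemmas~\ref{lem:pool}, \ref{lem:labels} and \ref{lem:risk} and Markov's inequality show that, with probability tending to one, this run is not stopped and has excess risk at most $\epsilon/16$. Here and below, the power $c$ in the theorem is taken large enough.

\emph{Selection.} Let $s=\min(\lfloor n/(2J^2)\rfloor,\lceil\epsilon^{-2}\rceil)$. Since $\Lambda\ge\lambda_{11}\ge2/(1+\beta_1)$, we have $s\ge\ell\,\epsilon^{-2/(1+\beta_1)}$. For each pair of candidates $f,f'$, request the labels of the first $s$ points of the second half of the pool that lie in $D=\{f\ne f'\}$. The candidate that is right more often wins. In case of a tie, or if there are too few points, the winner is arbitrary. Return a candidate with the most wins.

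Condition on the candidates, and suppose that $\Ex(f')\ge2\Ex(f)+\epsilon/4$. Then $\mu(D)\ge\epsilon/4$. As $w\ge\epsilon^{-5}$, there are enough points in $D$ except with probability $e^{-\Omega(\ell)}$. Every classifier $h$ satisfies $\mu(h\ne f^*)\le KCt^{\beta_1}+\Ex(h)/(2t)$ for $t\le1$. It follows that $\mu(D)\lesssim\Ex(f')^{\beta_1/(1+\beta_1)}$. On $D$, the probability that $f$ is right exceeds $1/2$ by
$$\frac{\Ex(f')-\Ex(f)}{2\mu(D)}\gtrsim\epsilon^{1/(1+\beta_1)}.$$
By Hoeffding's inequality, $f$ wins except with probability $e^{-\Omega(\ell)}$. With probability tending to one, this holds for all such pairs.

A player with the most wins in a tournament beats every other player, either directly or through one intermediate player \cite{L53}. The returned candidate therefore has excess risk at most $4\cdot\epsilon/16+3\epsilon/4=\epsilon$. \qed

\section{Proofs of the lower bounds}

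\subsection{Searching for flipped sets}

\begin{lemma}\label{lem:search}
Fix a marginal on any space, with disjoint sets $I_1,\dots,I_N$ of mass $p$ each. Let $0<\gamma\le1/4$, $M\ge100$ and $N\ge2000M$. For $\sigma\in\{0,1\}^N$, let $P_\sigma$ have $g=\gamma(1-2\sigma_a)$ on $I_a$, with $g$ independent of $\sigma$ elsewhere.

If $n\le10^{-6}N/\gamma^2$, then for every learner and pool size there is a $\sigma$ with at most $2M$ ones such that, under $P_\sigma$, the excess risk is at least $Mp\gamma/2$ with probability at least $0.9$.
\end{lemma}

\begin{proof}
Draw the $\sigma_a$ independently, equal to one with probability $\pi=M/N$. Write $|\sigma|=\sum_a\sigma_a$. Let $n_a$ be the number of labels requested in $I_a$, and let $F_a$ be the fraction of the mass of $I_a$ that the output labels $0$. Put $F'_a=F_a\mathbf 1\{\sum_{a'}F_{a'}\le3M\}$ and $Z=\sum_a\sigma_aF'_a$.

Consider the joint law of the learner's observations, its random choices and $(\sigma_{a'})_{a'\ne a}$. Let $t_a$ be the total variation distance between its versions given $\sigma_a=0$ and given $\sigma_a=1$. The unlabeled pool has the same law in both. Each label in $I_a$ contributes at most $4\gamma^2/(\frac14-\gamma^2)\le22\gamma^2$ to the Kullback--Leibler divergence. The chain rule and Pinsker's inequality give
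$$t_a^2\le11\gamma^2\,\E[n_a\mid\sigma_a=0]\le22\gamma^2\,\E n_a .$$
Hence $\sum_at_a\le\gamma\sqrt{22Nn}$. Also $\E[F'_a\mid\sigma_a=0]\le2\E F'_a$ and $\sum_aF'_a\le3M$. Therefore
$$\E Z\le\pi\sum_a\big(\E[F'_a\mid\sigma_a=0]+t_a\big)\le M\Big(6\pi+\gamma\sqrt{22n/N}\Big)\le\frac M{100}.$$
By the inequalities of Markov and Chebyshev, with probability at least $0.92$ we have both $Z\le M/4$ and $M/2\le|\sigma|\le2M$.

On this event the misclassified mass is at least $Mp/4$. Indeed, if $\sum_aF_a>3M$, it is at least $(3M-|\sigma|)p$. Otherwise it is at least $(|\sigma|-Z)p$. Averaging over $\sigma$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

Write $m=m_{ik}$, and note that $0\le m\le b_k-\beta_i$. For a small $\Delta$, choose integers $T,M,N$, with $N$ a $d$-th power, such that
$$4^{-Td}\asymp\Delta^{\beta_i},\qquad M=100\lceil\Delta^{-m}\rceil,\qquad N\asymp\Delta^{\beta_i-b_k},\qquad N\ge2000M .$$

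\emph{The marginal.} Let $D_t=[4^{-t}/2,\,4^{-t}]^d$ for $0\le t\le T$. Cut $D_T$ into $N$ congruent cubes, whose side is $r\asymp\Delta^{1/\alpha_k}$. The \emph{islands} $I_1,\dots,I_N$ are the concentric closed cubes of side $r/2$. Let $\mu$ be uniform on the union $S$ of the islands and of $D_0,\dots,D_{T-1}$. Its density on $S$ lies between $1$ and $2^d$, so Assumption 3 holds. Moreover,
\begin{equation}\label{eq:regular}
\mu(B(x,u))\asymp u^d\qquad\text{for }x\in S\text{ and }u\le\sqrt d .
\end{equation}
To see the lower bound, let $x\in D_t$. If $u\le4^{1-t}\sqrt d$, then $S\cap D_t$ fills a fixed fraction of the ball. For larger $u$, the ball contains a cube $D_{t'}$ with $t'<t$ and $4^{-t'}\asymp u$.

\emph{The regression functions.} Let $c_0\le1/4$ be a small constant, and let $|\sigma|\le2M$. Set
$$g=c_04^{-t\alpha_i}\ \text{ on }D_t\ \ (t<T),\qquad g=c_0\Delta(1-2\sigma_a)\ \text{ on }I_a .$$
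Call $I_a$ \emph{flipped} if $\sigma_a=1$. For $i\le j<k$, let $W_j$ be the set of island points within distance $\Delta^{1/\alpha_j}$ of a flipped island. Put $W_{i-1}=S$ and $W_k=\emptyset$. These sets decrease with $j$. The strata are $\X_j=W_{j-1}\setminus W_j$ for $i\le j\le k$, and the others are empty.

\emph{Assumption 1.} Let $x\in\X_j$ and $x'\in S$ satisfy $g(x)\ne g(x')$. We claim that
\begin{equation}\label{eq:holder}
|g(x)-g(x')|\lesssim c_0\,\rho(x,x')^{\alpha_j}.
\end{equation}
Suppose first that the two points lie in $D_t$ and $D_{t'}$, in some order, with $t<t'$. Their distance is at least $4^{-t-1}$. Both values of $|g|$ are $\lesssim c_04^{-t\alpha_i}$, because $\alpha_i\beta_i\le d$ implies $\Delta\lesssim4^{-T\alpha_i}$. Since $\alpha_j\le\alpha_i$, we obtain \eqref{eq:holder}.

Otherwise both points lie on islands, exactly one of which is flipped, and the left side of \eqref{eq:holder} equals $2c_0\Delta$. If $j<k$, then $x\notin W_j$. So the flipped island is that of $x'$, and $\rho(x,x')>\Delta^{1/\alpha_j}$. If $j=k$, then $\rho(x,x')\ge r/2\asymp\Delta^{1/\alpha_k}$. This proves \eqref{eq:holder}. By \eqref{eq:regular}, Assumption 1 holds with $L=1$ when $c_0$ is small.

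\emph{Assumption 2.} Let $u\le1$. The cubes $D_t$ with $t<T$ on which $g\le u$ have total mass $\lesssim u^{b_i}\le u^{\beta_i}$. The islands have total mass $\asymp\Delta^{\beta_i}$, and $|g|=c_0\Delta$ on them. This settles $\X_i$. For $i\le j<k$, we have $|g|=c_0\Delta$ on $\X_{j+1}$. As $r\lesssim\Delta^{1/\alpha_j}$, the definition of $m$ gives
$$\mu(\X_{j+1})\le\mu(W_j)\lesssim M\Delta^{b_j}\lesssim\Delta^{b_j-m}\le\Delta^{\beta_{j+1}}.$$
None of the constants above depends on $L$, $C$ or $H$. Hence $P_\sigma\in\Pc$ when $C$ and $H$ are large enough.

\emph{Conclusion.} Apply Lemma~\ref{lem:search} with $\gamma=c_0\Delta$ and $p\asymp\Delta^{b_k}$. We have
$$Mp\gamma\asymp\Delta^{1+b_k-m},\qquad N/\gamma^2\asymp\Delta^{-(2+b_k-\beta_i)}.$$
Choose $\Delta\asymp\epsilon^{1/(1+b_k-m)}$ so that $Mp\gamma/2>\epsilon$. Then $N/\gamma^2\asymp\epsilon^{-\lambda_{ik}}$. \qed

\subsection{Proof of Proposition~\ref{prop:metric}}

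Choose $T$ with $2^{-T}\asymp\Delta^{\beta_1}$, let $M=100\lceil\Delta^{\beta_k-b_k}\rceil$, and choose $N\asymp\Delta^{\beta_1-b_k}$ with $N\ge2000M$. Take a path $h_0,\dots,h_T$, attach $N$ leaves to $h_T$, and use the graph metric. Give $h_t$ a mass proportional to $2^{-t}$, and give each leaf the mass $p=\mu(\{h_T\})/N\asymp\Delta^{b_k}$. Set $g(h_t)=c_02^{-t/b_1}$ for $t<T$, $g(h_T)=c_0\Delta$, and $g=c_0\Delta(1-2\sigma_a)$ on leaf $a$. Put the flipped leaves in $\X_k$ and all other points in $\X_1$.

We check Assumption 1 for a pair $x,x'$ with $g(x)\ne g(x')$. Suppose that the pair contains some $h_t$ with $t<T$, and take $t$ minimal. Then $B(x,\rho(x,x'))$ contains $h_t$ or $h_{t+1}$, and both values of $|g|$ are $\lesssim c_02^{-t/b_1}$. For any other pair, $|g(x)-g(x')|=2c_0\Delta$. If $x$ is a flipped leaf, the ball has mass at least $p$. If not, it contains $h_T$ and has mass $\gtrsim\Delta^{\beta_1}\ge\Delta^{b_1}$. So Assumption 1 holds for small $c_0$.

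As in the preceding proof, $\mu(|g|\le u)\lesssim u^{\beta_1}$. If $|\sigma|\le2M$, the flipped leaves have mass $\lesssim\Delta^{\beta_k}$. So Assumption 2 holds. Lemma~\ref{lem:search} applies with $Mp\gamma\asymp\Delta^{1+\beta_k}$ and $N/\gamma^2\asymp\Delta^{-(2+b_k-\beta_1)}$. Taking $\Delta\asymp\epsilon^{1/(1+\beta_k)}$ finishes the proof. \qed

\section{Proof of Theorem~\ref{th:price}}

Put $x=1+\lambda$. For every integer $R\ge1$,
\begin{equation}\label{eq:geo}
1-x^{-R}=\lambda\,(x^{-1}+\dots+x^{-R}).
\end{equation}
In particular, $1-x^{-K}>\lambda$ if and only if $x<\varphi_K$.

\emph{Parts (a) and (b).} Fix $i<k$, and write $m=m_{ik}$ and $R=k-i+1$. Define
$$y_j=\frac{1+\beta_j}{1+\beta_i},\qquad u=\frac{2+m}{1+\beta_i},\qquad z=\frac{1+b_k-m}{1+\beta_i}.$$
Then $z\ge1$ and $\lambda_{ik}=1-(1-u)/z$. The inequality $\lambda_{jj}\le\lambda$ reads $3+b_j\le x(1+\beta_j)$. Together with $m\le b_j-\beta_{j+1}$, it gives
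$$y_{j+1}\le xy_j-u\quad(i\le j<k),\qquad z\le xy_k-u .$$
Since $y_{i+1}\ge y_i=1$, the number $v=\lambda-u$ is nonnegative. Let $\Sigma=1+x+\dots+x^{R-1}$. Iterating the inequalities yields $z\le x^R-u\Sigma=1+v\Sigma$.

If $u\ge1$, then $\lambda_{ik}\le u\le\lambda$. If $u<1$, then
$$\lambda_{ik}\le h(v),\qquad\text{where }h(v)=1-\frac{1-\lambda+v}{1+v\Sigma}.$$
The function $h$ is constant or strictly monotone on $[0,\infty)$, with $h(0)=\lambda$ and $h(\lambda)=1-x^{-R}$.

If $x\ge\varphi_K$, then \eqref{eq:geo} gives $h(\lambda)\le h(0)$. So $h$ is nonincreasing and $\lambda_{ik}\le\lambda$, which proves (a). If the list is linked, then $u>0$, so $v\in[0,\lambda]$. Hence $h(v)\le\max\{\lambda,1-x^{-K}\}$, which proves (b).

\emph{Part (c).} We may assume $K\ge2$. Take $\beta_1$ large, and define recursively
$$b_j=x(1+\beta_j)-3,\qquad \beta_{j+1}=b_j .$$
For large $\beta_1$ this is a linked parameter list, with $\lambda_{jj}=\lambda$ for every $j$ and $m_{1K}=0$. As $\beta_1\to\infty$, we have $b_K/\beta_1\to x^K$, and therefore
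$$\lambda_{1K}=\frac{2+b_K-\beta_1}{1+b_K}\longrightarrow1-x^{-K}.$$
Since $\Lambda\ge\max\{\lambda,\lambda_{1K}\}$, the bound in (b) is the supremum. \qed

\end{document}
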